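# Tracking Top-K Influential Vertices for Every K in Dynamic Linear Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The influential users of a social network change as its ties change, and many applications need to follow them online. The existing method with a relative error guarantee, due to Yang et al., maintains a uniform sample of reverse reachable (RR) sets for one fixed $k$. It can spend $\Omega(nk)$ time on an update that changes fewer than $k$ influences. In this paper, we give an algorithm for the linear threshold (LT) model that keeps the influence of every vertex within relative error $\epsilon$ while edge probabilities rise and fall arbitrarily. It answers top-$k$ queries for all $k$ with 100% recall. Its total time is almost linear in the length of the update stream plus the *impact* of the stream, which on acyclic networks is exactly the degree-weighted total relative change of the influences. On arbitrary networks, growing and shrinking streams take $n^{o(1)}$ amortized time per update for fixed $\epsilon$. Under the Strong Exponential Time Hypothesis (SETH), the dependence on the impact cannot be improved by a polynomial factor.

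## I. Introduction

A platform that recommends accounts to a new user, or that monitors who can start large cascades, needs to rank individual vertices by influence. This task differs from influence maximization, which selects a group of seeds that act together. The ranking must also be kept current, because the strength of social ties changes all the time.

Yang et al. [1, Theorem 2] solved this problem with a relative error guarantee. Let $I^k$ be the $k$-th largest individual influence in a network with $n$ vertices. Their algorithm maintains $\Theta(n\log(n/\delta)/(\epsilon^2I^k))$ RR sets. With high probability, it returns all true top-$k$ vertices and no vertex of influence below $(1-O(\epsilon))I^k$.

That sample size is close to what independent samples require, but it does not control the work. All vertices are sampled at the rate needed for the $k$-th one. A vertex far above rank $k$ therefore lies in many more RR sets than necessary, and all of them may need repair after one update. In addition, the sample serves only one $k$.

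In this paper, we remove these drawbacks for the LT model and make three contributions.

1. We obtain the guarantee of [1] for all $k$ and all times simultaneously. For $T$ updates of impact $\Phi$, the total time is $(n+T+\Phi)\,n^{o(1)}\epsilon^{-3}\log(T/\delta)$ (Theorem 1).
2. We show that $\Phi=O((n+m)\log^2 n)$ for every growing or shrinking stream on $m$ edges, even with cycles. The total time is then almost linear in the input size (Theorem 2 and Corollary 1).
3. We show that $\Phi$ cannot be replaced by $\Phi^{1-\zeta}$ for any $\zeta>0$ unless SETH fails (Theorem 3).

Our algorithm samples each vertex at a rate suited to its own influence. When a sample becomes outdated, it is rebuilt locally from the samples of the surrounding vertices. The main difficulty is that an RR set in the LT model is a self-avoiding walk, so pieces of different walks cannot be joined freely. We prove that this costs only a logarithmic factor per round of local rebuilding, and we keep the number of nested rounds small.

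The results are theoretical and concern streams fixed in advance. They do not cover the independent cascade (IC) model, which [1] also treats.

Section II reviews related work, and Section III gives the model and three inequalities on walks. Section IV presents the tracking algorithm, Section V bounds the impact, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

### A. Influence Computation in Static Networks

Kempe et al. [3] formulated influence maximization under the LT and IC models. Computing LT influence exactly is #P-hard [4], and the standard remedy is to sample RR sets [5], [6]. Chen and Teng [7] used RR sets to estimate single-vertex influences, again with a sample size inversely proportional to $I^k$. Seddighin [8] and Zhang [9] recently obtained nearly linear time for static influence maximization with any seed budget. Their algorithms select a group and do not rank individuals.

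### B. Heuristics for Tracking Influential Vertices

Aggarwal et al. [10] and Chen et al. [11] proposed methods for finding influential sets in evolving networks. Ohsaka et al. [12] maintained RR sets under updates. None of these works gives a sublinear bound on the update time.

### C. Tracking Influential Vertices with Quality Guarantees

Influential individuals were tracked with absolute error in [2] and with relative error in [1], which is the closest work to ours. Peng [13] maintained a $(1-1/e-\epsilon)$-approximate seed set in a growing network, in amortized time nearly linear in the seed budget. He also proved a SETH lower bound for fully dynamic networks. A seed set does not determine the individual ranking.

For PageRank, Bahmani et al. [14] repaired stored random walks under random edge arrivals. Jayaram et al. [15] proved lower bounds for explicitly maintaining multiplicative estimates. PageRank walks are memoryless, whereas LT walks are not.

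We borrow several techniques. Our sampler is a form of the RESTART splitting method [16], [17], written with random ranks as in Cohen's sketches [18]. Our rebuilding schedule follows Bentley and Saxe [19]. Lemma 1 uses path switching in the style of Gessel and Viennot [20]. Lemmas 1 and 2 resemble the gluing inequalities considered for percolation by Kozma and Nitzan [21].

## III. Preliminaries

Table I lists the main notation. We assume $n\ge16$, unit-cost arithmetic, and access to uniform random reals.

**Table I. Frequently used notation.**

| Notation | Description |
|---|---|
| $I_v$, $I^k$ | Influence of $v$; the $k$-th largest influence |
| $q(y,w)$ | Probability that a reverse walk steps from $y$ to $w$ |
| $h(x,v)$ | Probability that the walk from $x$ visits $v$ |
| $h_Z(x,v)$ | Total weight of the trails from $x$ to $v$ inside $Z$ |
| $\mu_v$ | The weights of the trails ending at $v$, as a measure |
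| $\psi_v(t)$, $\Phi$ | Impact of update $t$ on $v$; impact of the stream |
| $\Lambda$ | $2+\ln n$ |

### A. The LT Model and Polling

Each ordered pair of distinct vertices has a probability $p_{wy}\ge0$, with $\sum_w p_{wy}\le1$. Suppose every vertex $y$ independently keeps at most one incoming edge, choosing $(w,y)$ with probability $p_{wy}$. The influence $I_v$ is the expected number of vertices reachable from $v$ along kept edges, including $v$ [3].

An RR set is thus a walk against the edges. We write $q(y,w)=p_{wy}$ and, unless stated otherwise, orient edges as the walk moves. From $y$, the walk steps to $w$ with probability $q(y,w)$ and stops with the remaining probability. It also ends when it steps onto a vertex it has already visited.

A *trail* is a sequence of distinct vertices, and its last vertex is its *tip*. A *lasso* is a trail followed by one step back to one of its own vertices, called the *knot*. The *weight* $\pi(\cdot)$ of a trail or lasso is the product of its step probabilities. It equals the probability that the walk from its first vertex begins with it. Hence $h(x,v)$ is the total weight of the trails from $x$ to $v$, and
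$$I_v=\sum_x h(x,v)\in[1,n]$$
is the total mass of $\mu_v$.

A *test function* $\phi$ maps the trails ending at a given vertex to $[0,1]$. For a measure or a weighted list $P$ of such trails, $\langle P,\phi\rangle$ is the weighted sum of $\phi$.

### B. Updates and Their Impact

The network starts without edges, so an initial network is loaded by updates. Update $t\in\{1,\dots,T\}$ raises or lowers one probability $q(y,w)$ by $\Delta$, keeping the network valid. The algorithm knows $T$ and receives the updates online. A weight update in the sense of [1] renormalizes all probabilities entering one vertex. We treat it as one update per changed probability, with decreases first.

Let $m$ be the number of edges that ever have positive probability. Let $d_v$ be one plus the number of such edges incident with $v$. We write $I_v(t)$ and $\mu_v(t)$ for the values after update $t$, and define
$$\psi_v(t)=\Delta\, I_y\, h(w,v),\qquad
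\Phi=\sum_{t=1}^T\sum_v d_v\,\frac{\psi_v(t)}{\max\{I_v(t-1),I_v(t)\}}.$$
Neither $I_y$ nor $h(w,v)$ depends on $q(y,w)$, so they may be evaluated before or after the update.

A trail to $v$ through the updated edge consists of a trail to $y$ and a disjoint trail from $w$. All trail weights move in the same direction, so
$$\|\mu_v(t)-\mu_v(t-1)\|_1=|I_v(t)-I_v(t-1)|\le\psi_v(t).\tag{1}$$

### C. Inequalities for Joining Trails

Two trails placed end to end need not form a trail. The first lemma shows that the natural product bound holds nevertheless.

**Lemma 1.** For all vertices $u,v$, we have $I_u\,h(u,v)\le I_v$.

The second lemma bounds what would be gained by restarting every lasso at its knot.

**Lemma 2.** For every $v$,
$$\sum_{\text{lassos }\lambda}\pi(\lambda)\,h(\mathrm{knot}(\lambda),v)\le(1+\ln n)I_v.$$

It follows that the influences inside a region are determined, up to the factor $\Lambda$, by its edges and the influences on its boundary.

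**Lemma 3.** For every vertex set $Z$ and every $v\in Z$,
$$I_v\le\sum_{z\in Z}\Big(1+\sum_{a\notin Z}I_a\,q(a,z)\Big)h_Z(z,v)\le\Lambda I_v.$$

## IV. Tracking Top-$k$ Individuals

### A. Sampling by Splitting

Suppose each vertex $u$ has a *scale* $J_u\in\{2^0,\dots,2^L\}$ that roughly estimates $I_u$. Our sampler copies walks that move to a smaller scale and drops some of those that move to a larger one.

The procedure $\mathrm{Spread}(Z,\mathcal S,K)$ takes a region $Z$, a density $K>0$, and a list $\mathcal S$ of *seeds*. A seed $(\alpha,c)$ is a trail $\alpha$ with tip in $Z$, together with a mass $c\ge0$. Put $\theta(u)=K/J_u$. Let $\mathrm{rd}(c)$ be $\lfloor c\rfloor$ plus a Bernoulli variable of mean $c-\lfloor c\rfloor$. A *particle* is a trail with a real *rank*. All random choices below are independent.

For each seed $(\alpha,c)$ with tip $z$, create $\mathrm{rd}(c\,\theta(z))$ particles on $\alpha$, with ranks uniform in $(0,\theta(z)]$. Then process every particle $(\alpha,x)$ once, as follows, where $u$ is its tip.

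- **Record.** Output $\alpha$ at $u$ with weight $1/\theta(u)$.
- **Split.** For each edge $(u,z)$ with $z\in Z\setminus\alpha$ and $\theta(z)>\theta(u)$, create $\mathrm{rd}\big(q(u,z)(\theta(z)-\theta(u))/\theta(u)\big)$ particles on $\alpha z$, with ranks uniform in $(\theta(u),\theta(z)]$.
- **Move.** Draw one step of the walk from $u$. If it leads to some $z\in Z\setminus\alpha$ with $x\le\theta(z)$, create the particle $(\alpha z,x)$.

We store the vertex set of a trail in a balanced search tree with path copying. A seed then costs $O(\log n)$ time, and a particle with tip $u$ costs $O((1+\deg u)\log n)$ time, where $\deg u$ is the current number of edges incident with $u$.

Fix $v\in Z$ and a test function $\phi$. For a trail $\alpha$ with tip in $Z$, let
$$f(\alpha)=\sum_\sigma\pi(\sigma)\,\phi(\alpha\sigma).$$
Here $\sigma$ ranges over the trails inside $Z$ from the tip of $\alpha$ to $v$ that avoid the rest of $\alpha$.

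**Lemma 4.** Let $P$ be the output at $v$, let $X=\langle P,\phi\rangle$, and let $B\ge\max_{u\in Z}h(u,v)/\theta(u)$. Then
$$\mathbb EX=\sum_{(\alpha,c)\in\mathcal S}c\,f(\alpha),\qquad \mathrm{Var}\,X\le(2L+1)B\,\mathbb EX.$$
Moreover, $\mathbb E e^{-\lambda X}\le e^{-\lambda\mathbb EX/2}$ for $\lambda=1/((2L+1)B)$.

For $\phi\equiv1$, the number of particles with tip $v$ is $\theta(v)X$. So the lemma also determines the expected work.

### B. Algorithm

We first cut each update into $O(\log n)$ smaller ones. If its two end values are $q_0$ and $q_0+\Delta$, we pass monotonically through the values $q_0+2^{-i}\Delta$ for $0\le i\le\lceil\log_2n\rceil$. Each piece changes every influence by a factor of at most 2, and $T$ and $\Phi$ grow by a factor $O(\log n)$. This is verified in the proof of Theorem 1. In the algorithm and in Lemmas 5–7, updates, $T$ and $\Phi$ refer to this refined stream.

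Set
$$D=\Big\lceil\sqrt{\log n/\log\log n}\Big\rceil,\quad b=(2n^2)^{1/D},\quad \Gamma=24\Lambda,\quad F=\Gamma^{D+1},$$
$$\eta=\frac{\epsilon}{2F},\qquad L=\lceil\log_2(Fn)\rceil,\qquad K=\frac{24(2L+1)F}{\eta^2}.$$
Let $R$ be the least odd integer that is at least $8\ln(3nT/\delta)$. Write $\mathrm{vol}(Z)=\sum_{v\in Z}(1+\deg v)$. The whole vertex set $V$ has volume at most $2n^2=b^D$.

Every vertex $v$ stores:

- a scale $J_v$, initially 2;
- a counter $C_v$ and a *layer* $\ell(v)\in\{0,\dots,D\}$, both initially 0;
- $R$ *pools*, each a weighted list of trails ending at $v$, initially the single trail $(v)$ with weight 1;
- an estimate $\hat I_v$, initially 1.

After $q(y,w)$ changes by $\Delta$, we perform five steps.

1. **Detect.** Run $\mathrm{Spread}$ on $V$ with density $KR$ and the single seed $((w),\Delta J_y)$. Add the total weight output at each $v$ to $C_v$. Call $v$ *stale* if $C_v\ge\eta J_v/(2F)$. If the set $S$ of stale vertices is empty, stop.
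2. **Choose a region.** Put $Z_j=S\cup\{v:\ell(v)\ge j\}$. Let $j\in\{0,\dots,D\}$ be largest with $\mathrm{vol}(Z_j)\le b^{D-j}$, and put $Z=Z_j$.
3. **Compute scales.** Run $\mathrm{Spread}$ on $Z$ with density $K$, independently $R$ times, with the seeds $\big((z),\,1+\sum_{a\notin Z}J_a\,q(a,z)\big)$ for $z\in Z$. Let $\hat Y_v$ be the median of the total weights output at $v$.
4. **Compute pools.** For $i=1,\dots,R$, run $\mathrm{Spread}$ on $Z$ with density $K$. Use the seed $((z),1)$ for each $z\in Z$. Also use the seed $(\alpha z,\,c\,q(a,z))$ for each edge $(a,z)$ entering $Z$ and each entry $(\alpha,c)$ of the $i$-th pool of $a$ with $z\notin\alpha$. The output at $v\in Z$ becomes the $i$-th pool of $v$.
5. **Install.** For each $v\in Z$, set $C_v=0$ and $\ell(v)=j$. Set $J_v$ to the least power of two that is at least $\max\{2,4\hat Y_v\}$. Set $\hat I_v$ to the median of the total weights of its pools.

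We say that the vertices of $Z$ are *rebuilt*. Steps 3 and 4 use the old scales. Every vertex outside $Z$ is not stale and has layer less than $j$, so errors pass through at most $D$ nested rebuilds.

### C. Analysis of Accuracy and Cost

The analysis has three steps. First, we show that the scales stay reasonable and that the counters notice every significant change. Let $s$ be the last time, up to $t$, at which $v$ was rebuilt, with $s=0$ if there is none. The invariant after update $t$ is
$$2I_v(s)\le J_v\le\tfrac12\Gamma^{\ell(v)+1}I_v(s),\tag{2}$$
$$\psi_v(s+1)+\dots+\psi_v(t)\le\eta I_v(s).\tag{3}$$

**Lemma 5.** Let $\mathcal G$ be the event that (2) and (3) hold for every vertex after every update. Then $\Pr(\mathcal G)\ge1-2\delta/3$.

Second, we show that the pools are accurate. Accuracy of their total weight would not suffice, because later rebuilds depend on which vertices their trails have visited. We therefore control every test function.

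**Lemma 6.** Fix the random choices of Steps 1 and 3 so that $\mathcal G$ holds. After update $t$, each pool $P$ of each vertex $v$ has expected size at most $4K$. For every fixed test function $\phi$,
$$\Big(\mathbb E\big(\langle P,\phi\rangle-\langle\mu_v(t),\phi\rangle\big)^2\Big)^{1/2}\le4\eta\,\Gamma^{\ell(v)}I_v(t).$$

Third, we charge all the work to the impact.

**Lemma 7.** The total running time $W$ satisfies
$$\mathbb E[W\mathbf 1_{\mathcal G}]=O\big(nR+T\log n+bDKRF^3\eta^{-1}\Phi\log n\big).$$

Combining these lemmas gives our main result.

**Theorem 1.** Let $\epsilon,\delta\in(0,1/2]$, and fix any stream of $T$ updates of an LT network, with impact $\Phi$. There is an event of probability at least $1-\delta$ on which the following hold after every update.

1. Every vertex satisfies $|\hat I_v-I_v|\le\epsilon I_v/4$.
2. For every $k$, a query returns a set $S_k$ in time $O(|S_k|+\log n)$. The set contains all $v$ with $I_v\ge I^k$, and $\min_{v\in S_k}I_v\ge(1-\epsilon)I^k$.

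Conditioned on this event, the expected total time for initialization and updates is
$$(n+T+\Phi)\cdot2^{O(\sqrt{\log n\log\log n})}\,\epsilon^{-3}\log(T/\delta).$$

**Remark.** It may seem simpler to use the accurate estimates $\hat I_v$ as scales. The regions, and hence the test functions applied to a pool, would then depend on that pool. Step 3 avoids this dependence. It ignores the history of walks entering $Z$, and Lemma 3 bounds the resulting loss.

**Comparison to [1].** Let $3\le k\le n/2$. Take a chain in which $u_1$ influences $u_2$, and so on up to $u_{k-1}$, which influences all remaining vertices. Let all these probabilities be 1. Then $I^k=1$, so the algorithm of [1] keeps $\Omega(n)$ RR sets, and a constant fraction of them contain the whole chain.

Loading this network costs that algorithm $\Omega(nk)$ time. So does each deletion or reinsertion of the last chain edge. Such an update has impact at most $3k$. For fixed $\epsilon,\delta$ and polynomially many updates, our algorithm loads the network in time $n^{1+o(1)}$ and spends amortized time $k\,n^{o(1)}$ on each later update.

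Our method is not faster on every input. When $I^k$ is large, the method of [1] can ignore changes among vertices of low influence, while ours tracks them too.

### D. Maintaining Ranks of Vertices

We keep the vertices in a balanced search tree ordered by $\hat I_v$, at a cost of $O(\log n)$ per rebuilt vertex. A query scans the tree downward and reads the $k$-th largest estimate $\hat I^k$. Following the threshold rule of [1], it returns
$$S_k=\Big\{v:\hat I_v\ge\frac{1-\epsilon/4}{1+\epsilon/4}\,\hat I^k\Big\}.$$
If exactly $k$ vertices are wanted, the scan stops after $k$ entries.

## V. The Impact of Update Streams

### A. Upper Bounds

A sequence of updates is *monotone* if it only raises probabilities or only lowers them. On a cyclic network, $\psi_v(t)$ can be large even when $I_v$ does not change. Lemma 2 implies that this cannot happen often along a monotone sequence.

**Theorem 2.**

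1. Every update contributes at most $n+2m$ to $\Phi$.
2. If the updated edge lies on no cycle, then $\psi_v(t)=|I_v(t)-I_v(t-1)|$ for all $v$.
3. A monotone sequence of consecutive updates, of any length and on any network, contributes $O((n+m)\log^2n)$ to $\Phi$.

Since $m\le T$, Theorems 1 and 2 give the following.

**Corollary 1.** If the stream consists of $r$ monotone parts, the time in Theorem 1 is at most $r(n+T)\,n^{o(1)}\epsilon^{-3}\log(T/\delta)$. A growing network has $r=1$. A network that is loaded and then shrinks has $r=2$.

### B. A Conditional Lower Bound

The term $\Phi$ is not merely the price of storing all estimates explicitly. It is needed even when a query reports only $k$ vertices. The reduction follows the pattern of [13] and [23].

**Theorem 3.** Assume SETH for randomized algorithms, and let $\zeta>0$. Consider streams of $T$ updates and at most $T$ queries, where a query asks for $k$ vertices of influence at least $(1-\epsilon)I^k$. No algorithm answers all queries, with probability at least $2/3$, in total time
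$$\mathrm{poly}(k/\epsilon)\,(n+T+\Phi^{1-\zeta})\,n^{o(1)}.$$
This holds even for acyclic networks.

## VI. Conclusion

We showed that all individual influences in a dynamic LT network, and hence all top-$k$ sets, can be tracked with relative error in time almost linear in the length and impact of the stream. Growing and shrinking networks take almost linear total time.

Three questions remain. The first is to obtain such a bound for the IC model, where RR sets branch and our local rebuilding does not apply. The second is to handle updates chosen in response to earlier answers. The third is to reduce the overhead enough to make the method practical.

## Appendix

We use one consequence of Hoeffding's inequality. If each of $R$ independent values misses an interval with probability at most $1/4$, their median misses it with probability at most $e^{-R/8}$.

**Proof of Lemma 1.** It suffices to show $h(r,u)h(u,v)\le h(r,v)$ and sum over $r$. Take a trail $\alpha$ from $r$ to $u$ and a trail $\beta$ from $u$ to $v$. Let $x$ be the first vertex of $\alpha$ that lies on $\beta$. Then $\sigma=\alpha[r,x]\,\beta[x,v]$ is a trail, and $\beta[u,x]$ meets $\sigma$ only at $x$.

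The map $(\alpha,\beta)\mapsto(\sigma,\beta[u,x],\alpha[x,u])$ is injective and preserves the product of the weights. Given the first two components, the possible third components weigh at most $h(x,u)\le1$. Given $\sigma$, the possible second components are mutually exclusive ways for the walk from $u$ to first meet $\sigma$, so they also weigh at most 1. Summing over $\sigma$ proves the claim. ∎

**Proof of Lemma 2.** Fix a root $r$ and $\tau\in(0,1)$. Let $A=\{x:h(x,v)>\tau\}$, which contains $v$. Let $\alpha$ be a trail of positive weight from $r$ whose tip $u$ is its only vertex in $A$. Condition on the walk beginning with $\alpha$. Let $f_\alpha$ be the probability that it visits $v$. Let $\rho_\alpha$ be the probability that it forms a lasso whose knot is a vertex of $\alpha$ other than $u$.

The trails from $u$ to $v$ that avoid the rest of $\alpha$ weigh $f_\alpha$. Any other trail from $u$ to $v$ has a first vertex $x\ne u$ on $\alpha$. Its part up to $x$ completes $\alpha$ to a lasso with knot $x$, and the possible remainders weigh at most $h(x,v)\le\tau$. Therefore
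$$\tau<h(u,v)\le f_\alpha+\rho_\alpha\tau,\qquad\text{so}\qquad 1-\rho_\alpha\le f_\alpha/\tau.$$

A walk whose knot lies in $A$ begins with exactly one such $\alpha$ and is not counted by $\rho_\alpha$. Hence
$$\Pr(\text{the walk from $r$ has a knot in }A)\le\sum_\alpha\pi(\alpha)f_\alpha/\tau=h(r,v)/\tau.$$
Integrate over $\tau$, using the trivial bound 1 for $\tau<1/n$. The lassos starting at $r$ contribute at most $1/n+h(r,v)\ln n$. Summing over $r$ gives $1+I_v\ln n\le(1+\ln n)I_v$. ∎

**Proof of Lemma 3.** A *join* is a triple $(\alpha,e,\sigma)$, where $\alpha$ is a trail, $e$ is an edge leaving its tip, and $\sigma$ is a trail from the other end of $e$ to $v$. Its weight is the product of the three weights. Its *stem* is the sequence $\alpha e\sigma$, cut at the first repeated vertex if there is one. The stem contains $e$ and is either a trail to $v$ or a lasso.

Call a family of joins *unambiguous* if the stem determines the position of $e$. In such a family, joins whose stems are trails have distinct stems. Any other join is determined by its stem and a trail from the knot to $v$. By Lemma 2, these other joins weigh at most $(1+\ln n)I_v$ in total.

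The middle expression in the lemma is the weight of the trails to $v$ inside $Z$, plus the weight of the joins in which $\alpha$ ends outside $Z$ and $\sigma$ lies inside $Z$. This family is unambiguous, since $e$ leaves the last vertex of the stem outside $Z$. The trails inside $Z$ and the stems that are trails list every trail to $v$ exactly once, so they weigh $I_v$. The other joins add between $0$ and $(1+\ln n)I_v$. ∎

**Proof of Lemma 4.** Let $g(\alpha,x)$ and $M(\alpha,x)$ be the first and second moments of the contribution to $X$ of a particle $(\alpha,x)$ and all its descendants. Set both to zero if $x$ exceeds $\theta$ at the tip of $\alpha$. For $x\in(0,K]$, let $\kappa(x)$ be the largest integer $i\le L$ with $x\le K2^{-i}$. Integrals without limits are over $x\in(0,K]$.

We prove, by downward induction on the length of $\alpha$, that
$$\int g(\alpha,x)\,dx=f(\alpha),\qquad
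\int M(\alpha,x)\,dx\le B\int(2\kappa(x)+1)\,g(\alpha,x)\,dx.\tag{4}$$

If the tip is $v$, the contribution is $\phi(\alpha)/\theta(v)$, since no descendant returns to $v$. Then (4) follows from $1/\theta(v)\le B$ and $\phi\le1$.

Otherwise let $u$ be the tip, and write $\theta=\theta(u)=K2^{-i}$. Let $\sum'$ abbreviate $\sum_{z\in Z\setminus\alpha}q(u,z)$. The contribution is $U+U'$, where $U$ comes from Split, $U'$ comes from Move, and the two are independent.

The variable $\mathrm{rd}(\cdot)$ is a sum of independent Bernoulli variables. So $U$ is a sum of independent terms, one for each potential new particle. Bounding each variance by the second moment gives
$$\omega:=\mathbb EU=\frac1\theta{\sum}'\int_\theta^K g(\alpha z,x)\,dx,\qquad
\mathrm{Var}\,U\le\frac1\theta{\sum}'\int_\theta^K M(\alpha z,x)\,dx.$$
For $x\le\theta$ we have
$$g(\alpha,x)=\omega+{\sum}'g(\alpha z,x),\qquad
M(\alpha,x)\le{\sum}'M(\alpha z,x)+\mathrm{Var}\,U+2\omega\, g(\alpha,x).$$

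Integrating the first relation over $(0,\theta]$ gives $\sum'f(\alpha z)=f(\alpha)$. Integrate the second, and use the induction hypothesis and $f(\alpha)\le h(u,v)\le B\theta$:
$$\int M(\alpha,x)\,dx\le B\,{\sum}'\int(2\kappa(x)+1)\,g(\alpha z,x)\,dx+2B\theta\omega.$$
Ranks above $\theta$ have $\kappa\le i-1$. So the right side is at most
$$B\,{\sum}'\int_0^\theta(2\kappa(x)+1)\,g(\alpha z,x)\,dx+B(2i+1)\theta\omega.$$
Ranks at most $\theta$ have $\kappa\ge i$, so this is at most $B\int(2\kappa(x)+1)g(\alpha,x)\,dx$. This proves (4).

Finally, $X$ is a sum of independent nonnegative terms $X_l$, one for each potential initial particle. By (4), $\mathbb EX$ is as stated and $\mathbb EX_l^2\le(2L+1)B\,\mathbb EX_l$. This gives the variance bound. It also gives
$$\mathbb Ee^{-\lambda X_l}\le1-\lambda\mathbb EX_l+\tfrac12\lambda^2\mathbb EX_l^2\le e^{-\lambda\mathbb EX_l/2}.$$
Multiplying over $l$ finishes the proof. ∎

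**Proof of Lemma 5.** If a vertex satisfies (2) and (3) at time $t$, then (1) and $\eta\le1/2$ give
$$\tfrac12I_v(s)\le I_v(t)\le\tfrac32I_v(s),\qquad I_v(t)\le J_v\le\Gamma^{\ell(v)+1}I_v(t).\tag{5}$$
Suppose the invariant holds at time $t-1$. Then all scales lie in $\{2^0,\dots,2^L\}$. Influences change by a factor of at most 2, so the scales used during update $t$ satisfy
$$\tfrac12\max\{I_u(t-1),I_u(t)\}\le J_u\le2FI_u(t),\qquad h(u,v)J_u\le2FI_v(t).\tag{6}$$
The last inequality follows from Lemma 1.

The invariant holds initially and can first fail in two ways. Step 1 may miss a vertex that violates (3), or Step 5 may install a scale that violates (2).

*A missed vertex.* Fix $v$ and $s$. Let $t^*$ be the first time at which $\sum_{s<t\le t^*}\psi_v(t)>\eta I_v(s)$, if there is one. This time depends only on the stream. For $s<t\le t^*$, we have $I_v(t)\le2I_v(t-1)\le3I_v(s)$.

Let $X_t$ be the amount added to $C_v$ at update $t$. Condition on any history without failure before that update. The update does not change $I_y$, so (5) and Lemma 4 give
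$$\psi_v(t)\le\mathbb EX_t=\Delta J_yh(w,v)\le F\psi_v(t).\tag{7}$$
By (6), Lemma 4 applies for $s<t\le t^*$ with $B=6FI_v(s)/(KR)$, that is, with $\lambda=4R/(\eta^2I_v(s))$. Conditioning successively on the history yields
$$\mathbb E\Big[\mathbf 1\{\text{no failure before }t^*\}\,e^{-\lambda\sum_{s<t\le t^*}X_t}\Big]\le e^{-\lambda\eta I_v(s)/2}.$$

Suppose the first failure is that $v$, last rebuilt at $s$, is missed. Then it occurs at $t^*$, and by (2),
$$\sum_{s<t\le t^*}X_t=C_v<\eta J_v/(2F)\le\eta I_v(s)/4.$$
By Markov's inequality, this has probability at most $e^{-\lambda\eta I_v(s)/4}\le e^{-R}$. Summing over $v$ and $s$ gives at most $\delta/3$.

*A wrong scale.* Consider a rebuild into layer $j$ with no earlier failure. Each $a\notin Z$ satisfies the invariant at the current time and has layer less than $j$. So $I_a\le J_a\le\Gamma^jI_a$ by (5). Let $Y_v$ be the mean weight output at $v\in Z$ by one run of Step 3. Lemmas 3 and 4 give
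$$I_v\le Y_v\le\Lambda\Gamma^jI_v\le FI_v.\tag{8}$$

By (6) and Lemma 4, the variance is at most $(2L+1)(2FI_v/K)Y_v\le\eta^2Y_v^2/12$. Chebyshev's inequality and the median bound give $\hat Y_v\in[Y_v/2,3Y_v/2]$, except with probability $e^{-R/8}$. The new scale then satisfies
$$2I_v\le J_v\le12Y_v\le\tfrac12\Gamma^{j+1}I_v.$$
Summing the failure probabilities over all vertices and updates gives at most $\delta/3$. ∎

**Proof of Lemma 6.** Scales, counters, layers and regions never depend on the pools. After the conditioning they are fixed, and the choices of Step 4 remain fresh. Write $\|\cdot\|_2$ for the root mean square.

We prove by induction over rebuilds that a pool $P$ of $v$, built at time $s$ in layer $j$, satisfies
$$\|\langle P,\phi\rangle-\langle\mu_v(s),\phi\rangle\|_2\le\eta\Gamma^jI_v(s)\quad\text{for every test function }\phi.\tag{9}$$
This implies the stated bound. By (1), (3) and (5), the error at any time $t$ at which $P$ is current is at most $\eta(\Gamma^j+1)I_v(s)\le4\eta\Gamma^jI_v(t)$.

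The initial pools are exact. Consider a rebuild, and take all quantities at its time $s$. Let $P_a$, for $a\notin Z$, be the pools used by the run that produces $P$. Define
$$\phi_a(\alpha)=\sum_{z\in Z\setminus\alpha}q(a,z)f(\alpha z),\qquad
\gamma_a=\sum_{z\in Z}q(a,z)h_Z(z,v).$$
Then $\phi_a$ is a fixed function with values in $[0,\gamma_a]$. By Lemma 4, the mean of $X=\langle P,\phi\rangle$ given the pools $P_a$ is
$$\bar X=\sum_{z\in Z}f((z))+\sum_{a\notin Z}\langle P_a,\phi_a\rangle.$$

Replacing each $P_a$ by $\mu_a$ turns this expression into $\langle\mu_v,\phi\rangle$. To see this, cut each trail after its last vertex outside $Z$, if it has one. Every $a\notin Z$ has layer less than $j$. The triangle inequality for $\|\cdot\|_2$, which needs no independence among the $P_a$, together with the induction hypothesis and Lemma 3, gives
$$\|\bar X-\langle\mu_v,\phi\rangle\|_2\le4\eta\Gamma^{j-1}\sum_{a\notin Z}I_a\gamma_a\le4\eta\Gamma^{j-1}\Lambda I_v=\tfrac16\eta\Gamma^jI_v.$$

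In particular, $\mathbb EX\le2I_v$. By (6) and Lemma 4,
$$\|X-\bar X\|_2^2\le(2L+1)\frac{2FI_v}{K}\cdot2I_v=\tfrac16\eta^2I_v^2.$$
Since $1/6+1/\sqrt6<1$, this proves (9). Taking $\phi\equiv1$, the expected pool size is at most $(K/J_v)\cdot2I_v\le4K$ by (6). ∎

**Proof of Lemma 7.** Initialization costs $O(nR)$, and maintaining the adjacency lists costs $O(T\log n)$. For Steps 1–3, it suffices to bound the expected work up to the first failure of the invariant.

The bound (7) holds at every update with no earlier failure. Together with (6), it shows that the expected increase of $C_v/J_v$ at update $t$ is at most
$$2F\,\psi_v(t)/\max\{I_v(t-1),I_v(t)\}.$$
The number of particles at $v$ in Step 1 is $KR$ times this increase. So Step 1 costs $O(FKR\,\Phi\log n)$ in expectation.

Let $N_v$ count the times $v$ is declared stale. Each declaration requires $C_v/J_v$ to rise from 0 to $\eta/(2F)$. Hence
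$$\mathbb E\sum_vd_vN_v\le4F^2\Phi/\eta.$$

Consider a rebuild into layer $j$. We have $\mathrm{vol}(Z_j)\le b\,\mathrm{vol}(Z_{j+1})$. For $j<D$, this follows from the maximality of $j$. For $j=D$, it holds because $\mathrm{vol}(Z_D)\le1$ and $Z_{D+1}=S$ is nonempty.

Every vertex of $Z_{j+1}$ is stale or has its layer lowered. A layer rises only when its vertex is stale, and then by at most $D$. So $v$ lies in $Z_{j+1}$ in at most $(D+1)N_v$ rebuilds. The expected total volume of all rebuilt regions is therefore at most $4b(D+1)F^2\Phi/\eta$.

It remains to bound the cost per unit of volume. Step 2 tries $j=D,D-1,\dots$ and scans only subsets of the final $Z$, so it costs $O(D|Z|)$. By (6) and (8), one run of Step 3 has at most $2KF$ particles per vertex in expectation. On $\mathcal G$, Lemma 6 shows that one run of Step 4 has at most $4K$ particles per vertex and $4K$ seeds per entering edge in expectation. Thus a rebuild, including Step 5 and the search tree of Section IV-D, costs $O(RKF\log n)$ per unit of volume. ∎

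**Proof of Theorem 1.** We first justify the refinement of the stream. Let $H(x)$ be the influence of $v$ when the updated probability equals $q_0+x\Delta$. The function $H$ is affine and nondecreasing on $[0,1]$, with values in $[1,n]$. Hence $H(2x)\le2H(x)$, and $H(x)\le2H(0)$ for $x\le1/n$. So each piece changes $I_v$ by a factor of at most 2.

A piece with upper end $x$ has size at most $x\Delta$, and $H(x)\ge xH(1)$. It therefore contributes no more to $\Phi$ than the original update. So $T$ and $\Phi$ grow by a factor $O(\log n)$.

Condition as in Lemma 6. The $R$ pools of a vertex are then independent. The total weight of each has root mean square error at most $4\eta\Gamma^DI_v=2\epsilon I_v/\Gamma\le\epsilon I_v/24$. Its error exceeds $\epsilon I_v/4$ with probability at most $1/36$. By the median bound, all estimates are accurate at all times, except with probability $\delta/3$. Together with Lemma 5, this gives an event contained in $\mathcal G$, of probability at least $1-\delta$, on which part 1 holds.

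Put $\xi=\epsilon/4$. On this event, $(1-\xi)I^k\le\hat I^k\le(1+\xi)I^k$. If $I_v\ge I^k$, then $\hat I_v\ge\frac{1-\xi}{1+\xi}\hat I^k$, so $v\in S_k$. If $v\in S_k$, then
$$I_v\ge\Big(\frac{1-\xi}{1+\xi}\Big)^2I^k\ge(1-\epsilon)I^k.$$
This proves part 2.

The event has probability at least $1/2$, so the conditional expected time is at most twice the bound of Lemma 7. We have $K/\eta=O(LF^4\epsilon^{-3})$ and $R=O(\log(nT/\delta))$. Each of $b$, $D$, $F$ and $L$ is at most $2^{O(\sqrt{\log n\log\log n})}$. The stated time follows. ∎

**Proof of Theorem 2.** For part 1, work in the network in which $q(y,w)$ has the larger of its two values. There $\Delta\le h(y,w)$. Applying Lemma 1 twice gives $\psi_v\le I_y\,h(y,w)\,h(w,v)\le I_v$. Now use $\sum_vd_v=n+2m$.

For part 2, a trail to $y$ and a trail from $w$, both of positive weight, can meet only if $(y,w)$ lies on a cycle. Otherwise (1) holds with equality.

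For part 3, reversing time does not change the impact, so we may assume that probabilities only rise. Represent each increase as a new parallel edge, and regard trails and lassos as sequences of edges. This changes neither the influences nor the sum in Lemma 2.

Now $\psi_v(t)$ is the weight of the joins $(\alpha,e,\sigma)$ in which $e$ is the edge added at time $t$ and both trails use only older edges. Take all these joins for the updates of the sequence up to time $t'$. The family is unambiguous, because $e$ is the newest edge of the stem. By the argument in the proof of Lemma 3, applied to the network at time $t'$,
$$\sum_{t\le t'}\psi_v(t)\le\Lambda I_v(t').$$

Hence the updates with $2^i\le I_v(t)<2^{i+1}$ contribute at most $2\Lambda$ to $\sum_t\psi_v(t)/I_v(t)$. There are at most $1+\log_2n$ values of $i$. Multiplying by $d_v$ and summing over $v$ proves the bound. ∎

**Proof of Theorem 3.** We use the following consequence of randomized SETH [22]. Given two lists of $N$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2N\rceil$, no bounded-error algorithm decides in time $O(N^{2-c})$, for a constant $c>0$, whether some vector $\alpha$ of the first list is orthogonal to some vector $\beta$ of the second.

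In this proof, edges point in the direction of influence. A *follower* of a vertex is a private leaf that it influences with probability 1. Create hubs $x_1,\dots,x_{2d}$ with $N-1$ followers each, and hubs $y_1,\dots,y_d$ with $2N-1$ followers each. For each $\alpha$, create a vertex $a_\alpha$. For each $i\le d$, give it an edge of probability $1/N$ to $x_i$ if $\alpha_i=0$, and to $x_{d+i}$ otherwise.

To process $\beta$, set the probability of the edge from $x_i$ to $y_i$ to $\beta_i/2$ for every $i\le d$. The result is a valid acyclic LT network. Every hub has influence at least $N$, every follower has influence 1, and
$$I_{a_\alpha}=1+d+\sum_i\beta_i-\sum_i\alpha_i\beta_i\le2d+1.$$

Take $N>2d+1$, $k=3d+1$ and $\epsilon=1/(2d+2)$. Then $I^k=\max_\alpha I_{a_\alpha}$ and $(1-\epsilon)I^k>I^k-1$. A correct answer contains a vertex that is not a hub. All influences are integers, so this vertex is an $a_\alpha$ that minimizes $\sum_i\alpha_i\beta_i$. We check its orthogonality to $\beta$ directly.

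Over all $\beta$, we have $n,m,T=O(Nd)$, and $\Phi=O(N^2d^2)$ by Theorem 2. We may assume $\zeta\le1/2$. The supposed algorithm would decide the problem in time $N^{2-2\zeta+o(1)}$, a contradiction. ∎
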